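# Directed hypergraph embedding: a parity law for tractability, recurring teams, and community recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embedding models for nonuniform directed hypergraphs use one tail vector and one head vector per node for hyperedges of every size. Their guarantees concern minimizers of nonconvex objectives, and it has not been known when such models can be fitted efficiently. We study this question for bounded embeddings of fixed dimension, at most $p$ tail and $q$ head nodes, and known sparsity factors that may depend on the size. For independent hyperedges the answer is a parity law. Call the type with $a$ tail and $b$ head nodes rich if it has polynomially more than $n^{(a+b)/2}$ hyperedges. A type with a diverging number of hyperedges can be estimated in polynomial time if it is rich, or if some type with $a$ and $b$ both even is rich. If all of these types are polynomially below their thresholds and the dimension is at least $4pq$, low-degree polynomials fail, however abundant the other types are. For $p,q\ge2$, the least total number of hyperedges needed for the largest type is therefore $n^{2+o(1)}$ in this sense. We then show that the barrier disappears when tail and head sets recur, as author teams do in citation data. With randomly formed recurring pairs, $O(n)$ hyperedges give any fixed accuracy, with no rank or eigengap assumption. For communities that are tight, separated and of linear size, $O(n\log n)$ hyperedges recover both partitions and their unknown numbers exactly. For well-conditioned embeddings, recurring teams of any fixed sizes of at least two give any fixed accuracy from $O(n\log n)$ hyperedges.

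## 1 Introduction

A citation links one group of authors to another, and a reaction links one set of compounds to another. Such data form a directed hypergraph whose hyperedges vary in size. Embedding models describe all sizes through a single collection of latent vectors. Zhen and Wang (2023) did this for undirected hypergraphs by padding short hyperedges with a null node. Zhu, Wang and Ren (2026) extended the construction to separate tail and head roles.

The latter paper shows that the maximum likelihood estimator is consistent once the number of hyperedges is much larger than $n\log n$. It also shows that this estimator recovers separated communities from order $n^2\log n$ hyperedges, while order $n\log n$ is necessary. These guarantees require a global optimum of a nonconvex problem, and no efficient algorithm is known to find one.

There is reason to expect an obstruction. Low-rank tensor models of order $m$ contain noisy parity problems, for which efficient algorithms are believed to need about $n^{m/2}$ observations (Barak and Moitra, 2016; Feldman, Perkins and Vempala, 2018). Spectral methods work at that level (Montanari and Sun, 2018; Xia, Yuan and Zhang, 2021). For five-author papers citing five-author papers, it would mean $n^5$ citations.

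The known ways to avoid this cost need further assumptions. Efficient methods for nonuniform block models rely on informative pairwise averages (Dumitriu and Wang, 2023; Fernandez, Stephan and Zhu, 2026). Nie et al. (2026) borrow information across sizes when the latent positions have full column rank. Tensor completion becomes easier with side information on the factors (Yu and Xi, 2020; Li and Ng, 2026), or when the statistician chooses the sampling pattern (Zhang, 2019; Luo et al., 2026). These results do not say which hypergraphs make the whole parameter space tractable.

Two features of real data turn out to decide the matter. Small hyperedges are common, whereas a single sparsity factor makes them a vanishing fraction of the data. Tail and head sets also recur. In the corpus of Zhu, Wang and Ren (2026), 252,912 citations are carried by only 44,004 papers. We keep their embedding model and allow both features.

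We make three contributions. First, we determine the computational threshold for independent hyperedges under every profile of sizes, up to factors $n^{o(1)}$. In the worst case, one type helps to estimate another only if its tail and head sizes are both even. Our lower bounds are for low-degree polynomials and need a sufficiently large fixed dimension. For a range of profiles dominated by the smallest even type, we also match the error rates up to logarithms.

Second, we show that recurring pairs reduce the required number of hyperedges from $n^2$ to $n$, uniformly over bounded embeddings. The same method recovers balanced, separated communities exactly from $O(n\log n)$ hyperedges in polynomial time.

Third, when the embeddings are well conditioned, we show that recurring teams of any size of at least two suffice for estimation, so that no small hyperedges are needed. To our knowledge, neither the parity law nor these consequences of recurrence have appeared before.

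## 2 Methodology

### 2.1 Hyperedge types and embedding modeling

A hyperedge $\omega=(T,H)$ is a pair of disjoint subsets of $[n]$. Its *type* is $\ell=(a,b)=(|T|,|H|)$, and $|\ell|=a+b$. A type is *even* if $a$ and $b$ are both even. Types are compared coordinatewise. In the directed model the set of types is $\mathcal L=[p]\times[q]$. In the undirected model $q=0$ and $\mathcal L=\{2,\dots,p\}\times\{0\}$. Put $m=p+q$.

The parameters are matrices $\beta,\zeta\in\mathbb R^{n\times r}$ whose rows have Euclidean norm at most $c_0$, where $c_0\ge1$. With $\beta_k,\zeta_k$ denoting their columns, set
$$\Theta^\ell=\gamma_\ell\sum_{k=1}^r\beta_k^{\otimes a}\otimes\zeta_k^{\otimes b},\qquad \gamma_\ell=r^{-(m-|\ell|)/2}.$$
The factor $\gamma_\ell$ is the contribution of the null nodes. We evaluate a tensor at $\omega$ by listing each side in increasing order, and write $\theta_\omega$ for the entry of $\Theta^\ell$. All entries are bounded in absolute value by $B=c_0^m$.

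Each type has a known set $\Omega_\ell$ of *candidate* hyperedges and a known sparsity factor $s_\ell\in[0,1]$. Given the candidate sets, we observe independent indicators
$$A_\omega\sim\operatorname{Bernoulli}\{s_\ell\,\sigma(\theta_\omega)\},\qquad \omega\in\Omega_\ell,\qquad \sigma(t)=(1+e^{-t})^{-1}.$$
We call $\Omega_\ell$ *complete* if it contains all hyperedges of type $\ell$. The model of Zhu, Wang and Ren (2026) has complete candidate sets and equal $s_\ell$. Define
$$N_\ell=s_\ell|\Omega_\ell|,\qquad R_\ell=\frac{N_\ell}{|\Omega_\ell|^{1/2}},\qquad e_\ell=\frac1{|\Omega_\ell|}\sum_{\omega\in\Omega_\ell}(\widehat\theta_\omega-\theta_\omega)^2 .$$
The expected number of type-$\ell$ hyperedges is of order $N_\ell$. For a complete candidate set, $R_\ell\asymp N_\ell/n^{|\ell|/2}$.

Throughout, $p,q,r,c_0$ are fixed and $n$ is sufficiently large. Positive constants $c,C$ depend only on these and on the constants in the conditions below. For any array, $\|\cdot\|$ is the root mean square of its entries and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. Estimators may be randomized.

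### 2.2 Transfer between types

Let $\Psi$ satisfy $\Psi'=\sigma$ on $[-B,B]$, with $\Psi'$ continued linearly outside this interval. Then $\kappa\le\Psi''\le1/4$, where $\kappa=\sigma'(B)$. For a set $\Omega$ of candidates of type $\ell$, we use the convex criterion
$$Q_\Omega(X)=\sum_{\omega\in\Omega}\{\Psi(X_\omega)-X_\omega A_\omega/s_\ell\}.$$
With $\xi_\omega=A_\omega/s_\ell-\sigma(\theta_\omega)$ and $D=X-\theta$, Taylor's theorem gives
$$\frac\kappa2\sum_\Omega D_\omega^2-\sum_\Omega\xi_\omega D_\omega\ \le\ Q_\Omega(X)-Q_\Omega(\theta)\ \le\ \frac18\sum_\Omega D_\omega^2-\sum_\Omega\xi_\omega D_\omega. \tag{2.1}$$

The estimator of a target type $\ell=(a,b)$ has three steps.

1. Estimate the tensor of an even type $\ell'\ne\ell$.
2. Let $U$ and $V$ be the spans of the $r$ leading left singular vectors of its unfoldings along one tail mode and one head mode.
3. Minimize $Q_{\Omega_\ell}$ over a linear space $W$ built from $U$ and $V$, and clip the result to $[-B,B]$.

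We mainly use two spaces. One is $W_0=U^{\otimes a}\otimes V^{\otimes b}$. The other, $W_1$, is the sum of the spaces obtained from $W_0$ by replacing one factor with $\mathbb R^n$.

Reducing a tensor by means of a lower-order moment is a standard idea for mixture models (Vempala and Wang, 2004; Anandkumar et al., 2014). The question here is which types can play that role when nothing is assumed about the embeddings beyond boundedness.

## 3 Statistical and computational properties

We begin with complete candidate sets. All proofs are in the Supplementary Material.

**Theorem 1.** *Suppose that the candidate sets are complete, and put $\epsilon_\ell^2=(\log n)^C(R_\ell^{-1}+n^{-1})$ for a suitable $C$. Each of the following bounds is attained by a polynomial-time estimator, uniformly over the embeddings.*

*(a) $\mathbb Ee_\ell\le C\epsilon_\ell^2$.*

*(b) If $\ell'=(a',b')\ne\ell$ is even, then $\mathbb Ee_\ell\le C\{\epsilon_{\ell'}^{2/\max(a',b')}+1/N_\ell\}$.*

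*(c) If moreover $\ell'\le\ell$, then $\mathbb Ee_\ell\le C\{\epsilon_{\ell'}^2+n/N_\ell\}$.*

Part (a) adapts the spectral method of Montanari and Sun (2018) and Xia, Yuan and Zhang (2021). Parts (b) and (c) describe the transfer. Once one even type is well estimated, any other type needs only a diverging number of its own hyperedges. The columns of $\beta$ and $\zeta$ may be collinear, very small, or supported on a few nodes.

The next theorem shows that the remaining types give no such help. It concerns polynomials of low degree in the indicators, a standard source of evidence for computational barriers (Schramm and Wein, 2022).

**Theorem 2.** *Let the candidate sets be arbitrary and nonrandom, let $r\ge4|\mathcal L|$, and fix a type $\ell=(a,b)$. For $t,w\in(0,1]$, put*
$$h=\max\{R_{\ell'}t^{a'}w^{b'}:\ \ell'=(a',b')\text{ is even or equals }\ell\}.$$
*There are vectors $y,z\in\mathbb R^r$ of Euclidean norm at most one, depending only on $\mathcal L,\ell,r$, with the following property. Let $x_i,x_i'$, $i\in[n]$, be independent uniform signs, and let $\beta_{ik}=\sqrt t\,x_iy_k$ and $\zeta_{ik}=\sqrt w\,x_i'z_k$. For every nonempty product $\chi$ of distinct signs and every polynomial $f$ of degree at most $L$,*
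$$\{\mathbb Ef(A)\chi\}^2\le CL^{2+m/2}\,h\ \mathbb Ef(A)^2 .$$
*Consequently, if $h\le cL^{-2-m/2}$, every estimator whose entries are polynomials of degree at most $L$ has $\mathbb Ee_\ell\ge ct^aw^b$. If the maximum defining $h$ is taken over all types, the same holds for every $r\ge1$.*

These instances have two tail communities and two head communities. Taking $\chi=x_ix_j$ shows that low-degree polynomials cannot predict whether two nodes share a community either. Together, the two theorems give the parity law.

**Corollary 1.** *Let the candidate sets be complete, with $N_{\ell'}\asymp n^{\alpha_{\ell'}}$ for every type, where $\alpha_{\ell'}=-\infty$ means that the type is absent. Fix a type $\ell$ with $\alpha_\ell>0$, and put*
$$\alpha^*=\max\{\alpha_{\ell'}-|\ell'|/2:\ \ell'\text{ is even or equals }\ell\}.$$
*The following hold for some $c>0$ that may depend on the exponents.*

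*(a) If $\alpha^*>0$, a polynomial-time estimator has $\sup_{\beta,\zeta}\mathbb Ee_\ell\le n^{-c}$.*

*(b) If $\alpha^*<0$ and $r\ge4|\mathcal L|$, every estimator of degree at most $n^c$ has $\sup_{\beta,\zeta}\mathbb Ee_\ell\ge c$.*

With a common sparsity factor, the threshold for the largest type is $n^{(p+q)/2}$ hyperedges. For $p+q\ge3$ this is far above what maximum likelihood needs. With size-dependent sparsity, the smallest even type takes over. It is $(2,0)$ in the undirected model. In the directed model both sides are nonempty, so it is $(2,2)$. Even a dense layer of ordinary directed edges does not lower the worst-case threshold.

We next consider rates. The loss $\mathcal E=\sum_\ell N_\ell e_\ell$ is comparable, for clipped estimators, to the sum of squared Hellinger distances over all candidates.

**Corollary 2.** *Let the candidate sets be complete.*

*(a) In the undirected model, suppose that $N_{(2,0)}\ge n$ and $N_\ell\le N_{(2,0)}$ for all $\ell$. A polynomial-time estimator has $\mathbb E\mathcal E\le n(\log n)^C$, and every estimator has $\sup_\beta\mathbb E\mathcal E\ge cn$.*

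*(b) In the directed model with $p,q\ge2$, suppose that $N_{(2,2)}\ge n^2$, that all $N_\ell\le n^3$, and that $N_\ell\le N_{(2,2)}$ for $\ell\ge(2,2)$. Put*
$$\Lambda=n^2+\max_{\ell:\,\min(a,b)=1}\min\{n^{|\ell|/2},\ nN_\ell N_{(2,2)}^{-1/2}\}.$$
*A polynomial-time estimator has $\mathbb E\mathcal E\le\Lambda(\log n)^C$. If $r\ge4pq$, every estimator of degree at most $L$ has $\sup_{\beta,\zeta}\mathbb E\mathcal E\ge cL^{-C}\Lambda$.*

**Remark 1.** Zhu, Wang and Ren (2026) note that their statistical results persist when each rank-one component carries a fixed sign. The computational picture changes. If at least $|\mathcal L|$ components have each sign, Theorem 2 holds with $h=R_\ell t^aw^b$, so no type helps any other. Theorem 1(a) remains valid.

We now let tail and head sets recur. The next condition is stated for one type $(a,b)\ge(2,2)$ of the directed model.

**Condition 1.** Let $n\le M\le n^2$ and $c_1\in(0,1]$. Each $a$-set is a *tail team* with a probability in $[c_1M/n^a,M/n^a]$. Each $b$-set is a *head team* with a probability in $[c_1M/n^b,M/n^b]$. The choices for different sets are independent. The candidates of type $(a,b)$ are the disjoint pairs consisting of a tail team and a head team, and $d=s_{(a,b)}M\ge1$.

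Thus $M$ sets the number of teams, $d$ sets the number of hyperedges per team, and the expected number of hyperedges is $O(dM)$. The individual team probabilities are unknown and may depend on the embeddings. When $a=b$, the two families of teams may coincide, as they do when every paper can both cite and be cited.

For the other types we need little. Call $\Omega_\ell$ *regular* if $\sum_id_i^2\le C_1|\Omega_\ell|^2/n$, where $d_i$ counts the candidates containing node $i$ and $C_1\ge m^2$ is fixed. Complete sets are regular. A regular set may depend arbitrarily on the embeddings and on the teams.

**Theorem 3.** *Suppose that Condition 1 holds for type $(2,2)$, and put $\delta=(n/M)^{1/2}+d^{-1/2}$. For all embeddings, a polynomial-time estimator satisfies*
$$\|\widehat\Theta-\Theta^{(2,2)}\|^2\le C\delta$$
*with probability at least $1-Ce^{-n}$. On this event, every other type with a regular candidate set can be estimated in polynomial time with*
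$$\mathbb Ee_\ell\le C\{\delta^{1/(16m+8)}+1/N_\ell\},$$
*where the expectation is over the indicators of type $\ell$.*

The first bound covers all of $[n]^4$, including pairs that never formed a team. Any fixed accuracy is reached when $M/n$, $d$ and the other $N_\ell$ are large constants, which takes $O(n)$ hyperedges in total.

Recurrence cannot be dropped. Here $R_{(2,2)}=O(d)$ with high probability. If $d$ and the values $R_{\ell'}$ of the other even types are polynomially small, Theorem 2 applies, conditionally on teams drawn independently of the embeddings. The threshold $n^2$ in Corollary 1 corresponds to $M=n^2$: it is the point at which pairs begin to recur by chance.

**Table 1.** Least total number of hyperedges, up to factors $n^{o(1)}$, for efficient estimation of the largest type over the whole parameter space. Lower bounds are for low-degree polynomials and sufficiently large fixed $r$. Candidate sets are complete except for type $(2,2)$ in the last row.

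| Model | Sparsity factors | Hyperedges |
|---|---|---|
| Directed | common | $n^{(p+q)/2}$ |
| Directed, $\min(p,q)=1$ or signs as in Remark 1 | free | $n^{(p+q)/2}$ |
| Directed, $p,q\ge2$ | free | $n^2$ |
| Undirected | free | $n$ |
| Directed, $p,q\ge2$, recurring pairs | free | $n$ |

We turn to community detection. The center of a tail community is the mean of its rows of $\beta$, and head centers are defined from $\zeta$ in the same way.

**Condition 2.** For a known constant $c_2>0$, every tail and head community has at least $c_2n$ nodes. The centers $\mu,\mu'$ of any two tail communities satisfy $\max_k|\mu_k-\mu_k'|\,\|\zeta_k\|\ge c_2$. The same holds for head centers with $\beta_k$ in place of $\zeta_k$. Every embedding is within Euclidean distance $\varsigma$ of its center.

The separation requirement asks only that two communities differ in a coordinate that the other side uses. The size and separation requirements follow from the balance condition of Zhu, Wang and Ren (2026) when the numbers of communities are bounded and their separation $\Delta_n$ is bounded below. Indeed, the triangle inequality then gives $\Delta_n\le C\sum_k|\mu_k-\mu_k'|\,\|\zeta_k\|$.

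**Theorem 4.** *Suppose that Condition 1 holds for type $(2,2)$ and that Condition 2 holds. There are constants $c,C$ such that, if $\varsigma\le c$, $M\ge Cn\log n$ and $d\ge C$, a polynomial-time procedure recovers both partitions exactly with probability at least $1-C/n$. It uses only hyperedges of type $(2,2)$ and is not given the numbers of communities.*

Thus $O(n\log n)$ hyperedges suffice. This is the order that Zhu, Wang and Ren (2026) show to be necessary in their model. The proof also shows that communities separated at the largest size are already separated at type $(2,2)$.

Finally, pairs are not needed if the components are well conditioned.

**Theorem 5.** *Suppose that Condition 1 holds for a type $\ell=(a,b)\ge(2,2)$. Suppose also that the $r\times r$ matrices with entries $\langle\beta_k,\beta_{k'}\rangle^a$ and $\langle\zeta_k,\zeta_{k'}\rangle^b$ have all eigenvalues at least a known constant $c_3>0$. For every $\eta>0$ there is $C_\eta$ with the following property. If $M\ge C_\eta n$ and $d\ge C_\eta\log n$, a polynomial-time estimator using only type $\ell$ satisfies $\|\widehat\Theta-\Theta^\ell\|\le\eta$ with probability tending to one.*

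The conditioning assumption alone does not remove the barrier. Rank-one sign embeddings satisfy it. If type $\ell$ alone is observed on a complete candidate set, Theorem 2 shows that they defeat low-degree polynomials up to $n^{|\ell|/2-o(1)}$ hyperedges.

## 4 Discussion

The number of hyperedges that efficient methods need is governed by which sizes occur and by whether tail and head sets recur. Even types reveal the spans of the embeddings because their components cannot cancel. Recurring teams turn one tensor problem into a short chain of matrix problems. Both features are present in citation data.

The lower bounds are evidence of hardness and are not statements about all polynomial-time algorithms. We have not determined the optimal rate for every size profile, and we have not optimized the exponents in Theorem 3. Growing $r$, unknown sparsity factors and numerical performance are left open.

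## Supplementary Material

We use four standard facts.

- **Bernstein's inequality** (Tropp, 2012). Let $X_j$ be independent centered $d_1\times d_2$ matrices with $\|X_j\|_{\rm op}\le b_0$. Suppose that $\sum\mathbb EX_jX_j^\top$ and $\sum\mathbb EX_j^\top X_j$ have operator norm at most $v$. Then $\|\sum X_j\|_{\rm op}\le C(\sqrt{vz}+b_0z)$ with probability at least $1-(d_1+d_2)e^{-z}$.
- **Grothendieck's inequality.** The max-norm $\|X\|_{\max}$ is the least value of $\max_i\|u_i\|_2\max_j\|v_j\|_2$ over representations $X_{ij}=u_i^\top v_j$. Every $X$ lies in $2\|X\|_{\max}$ times the convex hull of the rank-one sign matrices. The max-norm is submultiplicative under entrywise products, and its balls are semidefinite representable.
- **Hypercontractivity** (O'Donnell, 2014, Chapter 9). A polynomial $F$ of degree at most $m$ in independent uniform signs satisfies $\|F\|_{L^j}\le(j-1)^{m/2}\|F\|_{L^2}$ for $j\ge2$.
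- **Polynomial approximation.** A function analytic near $[-B,B]$ is within $1/n$, uniformly on that interval, of a polynomial of degree $O(\log n)$.

The convex programs and spectral decompositions below have polynomial size. They are needed only to inverse-polynomial accuracy, and we treat them as exact.

### A.1 Two lemmas

Put $u_k=\|\beta_k\|$ and $v_k=\|\zeta_k\|$. Let $\tilde u_k$ and $\tilde v_k$ be the distances of $\beta_k$ from $U$ and of $\zeta_k$ from $V$. In the undirected model, read $v_k=1$ and $\tilde v_k=0$.

**Lemma 1.** *Let $(a,b)$ be even, and let $U,V$ be computed from a tensor with $\|\widehat\Theta-\Theta^{(a,b)}\|\le\epsilon$. Then, for every $k$,*
$$\tilde u_k^2u_k^{a-2}v_k^b\le C\epsilon,\qquad u_k^a\tilde v_k^2v_k^{b-2}\le C\epsilon,\qquad \tilde u_kv_k+u_k\tilde v_k\le C\epsilon^{1/\max(a,b)}.$$

*Proof.* Let $P^\perp$ be the projection onto $U^\perp$. The tail unfolding of $\Theta^{(a,b)}$ has rank at most $r$. By optimality of the truncated singular value decomposition, applying $P^\perp$ to that mode of $\widehat\Theta$ leaves norm at most $\epsilon$. Applying it to $\Theta^{(a,b)}$ therefore leaves norm at most $2\epsilon$. Project a second tail mode as well:
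$$\gamma_{(a,b)}\Big\|\sum_k(P^\perp\beta_k)^{\otimes2}\otimes\beta_k^{\otimes(a-2)}\otimes\zeta_k^{\otimes b}\Big\|\le2\epsilon .$$
The inner product of any two summands is a product of even powers, so it is nonnegative. Each summand thus has norm at most that of the sum. This proves the first bound, and the second is symmetric. The third follows because $\tilde u_k\le u_k\le c_0$ and $\tilde v_k\le v_k\le c_0$. ∎

**Lemma 2.** *For a fixed subspace $W\subset\mathbb R^{\Omega_\ell}$, Step 3 gives*
$$\mathbb Ee_\ell\le C\Big\{\min_{X\in W}\|X-\theta\|^2+\dim(W)/N_\ell\Big\}.$$

*Proof.* Let $\widehat X$ be the minimizer, $\bar\theta=P_W\theta$, and $D=\widehat X-\bar\theta\in W$. The first-order condition gives
$$\kappa\|D\|^2\le\langle\Psi'(\widehat X)-\Psi'(\bar\theta),D\rangle=\langle\xi+\Psi'(\theta)-\Psi'(\bar\theta),D\rangle\le(\|P_W\xi\|+\|\theta-\bar\theta\|)\|D\|.$$
The $\xi_\omega$ are independent and centered, with variances at most $1/s_\ell$. Hence $\mathbb E\|P_W\xi\|^2\le\dim(W)/N_\ell$. Clipping does not increase the error. ∎

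### A.2 Proof of Theorem 1

*Part (a).* We show that $\mathbb E\|\widehat\Theta-\Theta^\ell\|^2\le\epsilon_\ell^2$. This suffices, because restriction to a complete candidate set increases norms by at most a constant factor.

Write $\nu=|\ell|$, $s=s_\ell$ and $R=sn^{\nu/2}\asymp R_\ell$. If $R<\log n$, output zero. If $R>n$, delete hyperedges independently so that $R=n$. We may therefore assume that
$$\lambda^2:=R^{-1}\log n\in[1/n,1],\qquad s\le n^{1-\nu/2}.$$

Assign the nodes independently and uniformly to classes $I_1,\dots,I_\nu$, and condition on the classes. Let $f=\sigma(\Theta^\ell)$ on $I_1\times\dots\times I_\nu$ and $f=0$ elsewhere. Distinct tuples in this product are distinct hyperedges. So we observe an array of independent Bernoulli variables with means $sf$. By polynomial approximation and the multinomial theorem, $f$ is entrywise within $1/n$ of a sum of $K=O(\log^rn)$ rank-one tensors.

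Split the observed hyperedges by fair coins into arrays $A'$ and $A''$. Put $Y'=2A'/s$ and $Y''=2A''/s$. Scale all unfoldings by $n^{-\nu/2}$, so that their Frobenius norms equal $\|\cdot\|$. Let $\widehat G_j$ be $Y'_{(j)}Y_{(j)}'^\top$ with its diagonal deleted, and let $P_j$ project onto its $K$ leading eigenvectors. We estimate $f$ by $PY''$, where $P=P_1\otimes\dots\otimes P_\nu$.

Fix $j$. Let $F$ and $\Xi$ be the unfoldings of $f$ and $Y'-f$. The entries of $\Xi$ are independent, centered and bounded by $2/R$, with variances at most $2n^{-\nu/2}/R$. For a fixed matrix $Z$ with at most $n$ rows and with columns $Z_i$, Bernstein's inequality gives
$$\|Z\Xi^\top\|_{\rm op}\le C\{\lambda n^{1/2-\nu/4}\|Z\|_{\rm op}+\lambda^2\max_i\|Z_i\|_2\},\qquad\|\Xi\|_{\rm op}\le C\lambda n^{\nu/4-1/2}. \tag{A.1}$$
The failure probability can be made smaller than any fixed power of $1/n$. All quantities below are polynomially bounded, so the resulting bounds also hold in mean square.

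We apply (A.1) in two ways.

First, let $Z_0$ have orthonormal rows spanning the row space of $F$. Then $\|Z_0\Xi^\top\|_{\rm op}\le C\lambda$.

Second, let $\Xi_J$ be $\Xi$ with the rows outside $J\subset[n]$ set to zero. Taking coordinate vectors for $Z$ in (A.1) shows that all columns of $\Xi$ have norm at most $C$. Condition on $\Xi_J$ and apply (A.1) to $\Xi_{J^c}$ with $Z=\Xi_J$. This gives $\mathbb E\|\Xi_J\Xi_{J^c}^\top\|_{\rm op}\le C\lambda^2$. The off-diagonal part $O$ of $\Xi\Xi^\top$ is four times the average of these matrices over all $J$. Hence
$$\Gamma:=\|Z_0\Xi^\top\|_{\rm op}^2+\|O\|_{\rm op}+1/n\qquad\text{satisfies}\qquad\mathbb E\Gamma\le C\lambda^2 .$$

Let $G=FF^\top$. Its diagonal entries are at most $1/n$. For a Euclidean unit vector $z$, we have $|z^\top F\Xi^\top z|\le(\Gamma z^\top Gz)^{1/2}$. It follows that
$$\tfrac12G-C\Gamma I\preceq\widehat G_j\preceq\tfrac32G+C\Gamma I .$$
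The eigenvalues of $G$ after the $K$th sum to at most $n^{-2}$. The upper inequality therefore bounds the $(K+1)$st eigenvalue of $\widehat G_j$ by $C\Gamma$. The lower one then gives $\|P_j^\perp F\|_{\rm op}^2\le C\Gamma$, and so $\|P_j^\perp F\|_F^2\le CK\Gamma$. Summing over the modes yields $\mathbb E\|Pf-f\|^2\le CK\lambda^2$.

Given $A'$, the entries of $Y''$ are independent with variances at most $C/s$. Their means form the array $f-s\,g\circ(Y'-f)$, where $\circ$ is the entrywise product and $g=f/(2-sf)\in[0,1]$. The projection of the centered part has mean squared norm at most $CK^\nu/(sn^\nu)$. The unfolding of $g\circ(Y'-f)$ obeys the second bound in (A.1). The projected bias thus has norm at most $Cs\sqrt K\lambda n^{\nu/4-1/2}\le C\sqrt K\lambda$. Altogether,
$$\mathbb E\|PY''-f\|^2\le CK^\nu\lambda^2.$$

Clip this estimate to $[\sigma(-B),\sigma(B)]$ and apply $\sigma^{-1}$, which is Lipschitz there. Repeat the construction with $C\log n$ independent assignments to classes. For each tuple use the first product that contains it, and use zero if there is none. The expected fraction of tuples left out, including those with repeated nodes, is $O(1/n)$. Adding the errors proves (a).

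*Part (b).* Apply (a) to $\ell'$, and let $\epsilon$ be the realized error. Projecting one factor at a time shows that $\Theta^\ell$ is within $C\sum_k(\tilde u_kv_k+u_k\tilde v_k)$ of $W_0$. By Lemma 1, this is at most $C\epsilon^{1/\max(a',b')}$. The space $W_0$ has dimension at most $r^m$ and is independent of the type-$\ell$ indicators. Lemma 2 and Jensen's inequality finish the proof.

*Part (c).* Split every factor of $\beta_k^{\otimes a}\otimes\zeta_k^{\otimes b}$ into its projection and its residual. Terms with at most one residual lie in $W_1$. Every other term has norm at most one of
$$\tilde u_k^2u_k^{a-2}v_k^b,\qquad u_k^a\tilde v_k^2v_k^{b-2},\qquad\tilde u_ku_k^{a-1}\tilde v_kv_k^{b-1}.$$
Since $\ell\ge\ell'$, Lemma 1 bounds the first two by $C\epsilon$. The third is their geometric mean. Apply Lemma 2 with $\dim W_1\le Cn$. ∎

### A.3 Proof of Theorem 2 and Remark 1

*The embeddings.* For points $(y_k,z_k)\in\mathbb R^2$, define
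$$\Phi_{(a',b')}=\sum_ky_k^{a'}z_k^{b'},\qquad(a',b')\in\mathcal L.$$
The derivatives $a'y^{a'-1}z^{b'}$ are linearly independent functions. There are therefore $|\mathcal L|$ points at which the vectors of these derivatives form a basis of $\mathbb R^{\mathcal L}$. Take each point with all four choices of signs.

At this configuration, $\Phi_{\ell'}=0$ for every type that is not even, and $\Phi_{\ell'}\ge0$ for even types. The derivative of $\Phi$ is surjective. By the implicit function theorem, a small perturbation strictly increases $\Phi_\ell$ and leaves every other coordinate of $\Phi$ unchanged. Rescale so that $\|y\|_2,\|z\|_2\le1$, and pad with zeros. Then $\Phi_\ell>0$, and $\Phi_{\ell'}=0$ unless $\ell'$ is even or equals $\ell$.

For Remark 1, take each point once in a positive component and once in a negative one. Then all coordinates of the signed sum $\Phi$ vanish before the perturbation. For the last statement of the theorem, take the single point $(1,1)$.

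Put $\chi_\omega=\prod_{i\in T}x_i\prod_{j\in H}x'_j$. For $\omega$ of type $\ell'$, we have $\theta_\omega=\gamma_{\ell'}\Phi_{\ell'}t^{a'/2}w^{b'/2}\chi_\omega$. The hyperedge probability is therefore
$$\varrho_\omega=s_\omega(\tfrac12+g_\omega\chi_\omega),\qquad 16g_\omega^2\le t^{a'}w^{b'},$$
where $s_\omega=s_{\ell'}$, and $g_\omega=0$ if $\Phi_{\ell'}=0$. Discard types with $s_{\ell'}=0$. Note that $\varrho_\omega(1-\varrho_\omega)\ge s_\omega/16$.

*The correlation bound.* We use the cumulant method of Schramm and Wein (2022), in the dual form of Sohn and Wein (2025). For a set $S$ of candidates, let $c_S$ be the joint cumulant of $\chi$ and the variables $\varrho_\omega$, $\omega\in S$. Define
$$Z=\sum_{|S|\le L}c_S\prod_{\omega\in S}\frac{A_\omega-\varrho_\omega}{\varrho_\omega(1-\varrho_\omega)}.$$
For $|S'|\le L$, conditioning on the signs gives
$$\mathbb E\Big[Z\prod_{S'}A_\omega\Big]=\sum_{S\subset S'}c_S\,\mathbb E\prod_{S'\setminus S}\varrho_\omega=\mathbb E\Big[\chi\prod_{S'}\varrho_\omega\Big]=\mathbb E\Big[\chi\prod_{S'}A_\omega\Big].$$
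The middle equality is the moment–cumulant formula, grouped by the block containing $\chi$. Thus $\mathbb Ef\chi=\mathbb EfZ$, and it suffices to bound $\mathbb EZ^2$. The terms of $Z$ are orthogonal given the signs, so
$$\mathbb EZ^2\le\sum_{|S|\le L}c_S^2\prod_{\omega\in S}(16/s_\omega).$$

We have $c_\varnothing=0$. For $|S|=j\ge1$, the number $c_S$ is $\prod_Ss_\omega g_\omega$ times the joint cumulant of $\chi$ and the $\chi_\omega$. Expand this cumulant over set partitions $\pi$. Every term vanishes unless $\chi\prod_S\chi_\omega\equiv1$. The absolute values of the coefficients sum to $\sum_\pi(|\pi|-1)!\le(j+1)^j$.

Set $F=16(L+1)^2\sum_\omega s_\omega g_\omega^2\chi_\omega$. Every product of signs has expectation zero or one, so
$$\mathbb EZ^2\le\sum_{j=1}^L\mathbb E[\chi F^j]\le\sum_{j=1}^L\big(L^{m/2}\|F\|_{L^2}\big)^j,$$
where the last step is hypercontractivity. The $\chi_\omega$ are orthonormal and $s_{\ell'}^2|\Omega_{\ell'}|=R_{\ell'}^2$. Hence $\|F\|_{L^2}\le CL^2h$.

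Summing the series proves the correlation bound when $CL^{2+m/2}h\le1/2$. Otherwise it follows from the Cauchy–Schwarz inequality, after enlarging $C$. Finally, take $\chi=\chi_\omega$. If the squared correlation is at most $1/2$, then $\mathbb E(f-\theta_\omega)^2\ge\frac12\gamma_\ell^2\Phi_\ell^2t^aw^b$. ∎

### A.4 Proofs of Corollaries 1 and 2

Corollary 1(a) follows from Theorem 1(a) and (b). Corollary 1(b) is Theorem 2 with $t=w=1$, since $h=O(n^{\alpha^*})$.

The upper bound in Corollary 2(a) follows from Theorem 1(a) for type $(2,0)$ and from Theorem 1(c) for the others. For the lower bound, use one nonzero column. Fix its entries at $1/2$ on half of the nodes, and let the other entries be $1/2\pm c(n/N_{(2,0)})^{1/2}$. Changing one sign gives Kullback–Leibler divergence $O(c^2)$. It also moves the parameter by an amount of order $c^2$ in the loss $\mathcal E$, counting only the pairs that join that node to the fixed half. These sets of pairs are disjoint, so Assouad's lemma gives risk of order $n$.

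For the upper bound in Corollary 2(b), note that $R:=R_{(2,2)}\asymp N_{(2,2)}/n^2$ lies in $[1,Cn]$. By Theorem 1(a) and (c), the types $\ell\ge(2,2)$ contribute at most $n^2(\log n)^C$. For each remaining type, use the better of parts (a) and (b), together with $N_\ell/n\le n^2$.

For the lower bound, let $\eta=cL^{-2-m/2}$ and $w=1$. Every even type has $R_{\ell'}\le CR$ and $a'\ge2$. Theorem 2 with target $(2,2)$ and $t=\eta R^{-1/2}$ gives $\mathbb E\mathcal E\ge c\eta^2n^2$. With target $\ell=(1,b)$ and $t=\eta\min(R^{-1/2},R_\ell^{-1})$, it gives $\mathbb E\mathcal E\ge cN_\ell t$. This is of order $\eta$ times the corresponding term of $\Lambda$. The types $(a,1)$ are symmetric. ∎

### A.5 Proof of Theorem 3

Let $\mathcal T$ and $\mathcal H$ be the families of tail and head teams. For a tensor $g$, let $\bar g$ be the mean of its entries. Let $\|g\|_\wedge$ be the least value of $\sum|c_j|$ over representations $g=\sum c_jg_j$, where each $g_j$ has rank one with factors in $[-1,1]^n$. For matrices, Grothendieck's inequality gives $\|g\|_\wedge\le2\|g\|_{\max}$. Our use of this inequality for sparse data follows Cai and Zhou (2013) and Guédon and Vershynin (2016).

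**Lemma 3.** *Under Condition 1 for a type $\ell=(a,b)$, the following hold with probability at least $1-Ce^{-n}$.*

*(i) Every symmetric nonnegative $g$ on $[n]^a$ satisfies*
$$c\bar g-C\|g\|_\wedge\sqrt{n/M}\le\frac1M\sum_{T\in\mathcal T}g_T\le\bar g+C\|g\|_\wedge\sqrt{n/M},$$
*and likewise for $\mathcal H$. In particular, $|\mathcal T|,|\mathcal H|\le CM$.*

*(ii) Every $\mathcal T\times\mathcal H$ matrix $X$ satisfies $|\sum_{\Omega_\ell}\xi_\omega X_\omega|\le CM^2d^{-1/2}\|X\|_{\max}$.*

*Proof.* For a rank-one sign tensor $g$, the sum over $\mathcal T$ has independent bounded terms and variance at most $M$. Bernstein's inequality and a union bound over the at most $2^{an}$ such tensors bound all deviations by $C\sqrt{Mn}$. Multilinearity extends this to every $g$, with the factor $\|g\|_\wedge$. For symmetric nonnegative $g$, the expectation of $M^{-1}\sum_{\mathcal T}g_T$ lies between $c_1\bar g/a!-C\|g\|_\wedge/n$ and $\bar g$. This proves (i).

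Now condition on the teams. There are at most $2^{CM}$ rank-one sign matrices. Bernstein's inequality bounds all of their inner products with $\xi$ by
$$C\{(M^3/s_\ell)^{1/2}+M/s_\ell\}\le CM^2d^{-1/2}.$$
Grothendieck's inequality gives (ii). ∎

We record one consequence. Let $g\ge0$ on $[n]^{a+b}$ be symmetric within each side. Suppose that all slices $g_{\cdot H}$ and $g_{T\cdot}$ have $\|\cdot\|_\wedge\le C$. Apply (i) to each slice $g_{\cdot H}$ and average over $H\in[n]^b$. Then apply it to each slice $g_{T\cdot}$ with $T\in\mathcal T$. This gives
$$\bar g\le\frac C{M^2}\sum_{T\in\mathcal T,\,H\in\mathcal H}g_{TH}+C\sqrt{n/M}. \tag{A.2}$$

*Type $(2,2)$.* Let $\mathcal K$ be the convex set of tensors $X$ on $[n]^4$ that are symmetric within each side and for which the following matrices have max-norm at most $B$:

- the $n^2\times n^2$ matrix $(X_{TH})$;
- every $n\times n$ slice $X_{\cdot H}$;
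- every $n\times n$ slice $X_{T\cdot}$.

The true tensor lies in $\mathcal K$. Indeed, each entry is $\gamma_{(2,2)}$ times the Euclidean inner product of two entrywise products of embeddings, for any split of the four nodes into two nonempty groups, and $\|u\circ v\|_2\le\|u\|_2\|v\|_2$.

Let $\widehat\Theta$ minimize $Q_{\Omega_{(2,2)}}$ over $\mathcal K$, and put $D=\widehat\Theta-\Theta^{(2,2)}$. By (2.1) and Lemma 3(ii),
$$\sum_{\Omega_{(2,2)}}D_\omega^2\le CM^2d^{-1/2}.$$
Take $g_{TH}=D_{TH}^2\mathbb 1\{T\cap H=\varnothing\}$. Each slice of $g$ is the entrywise square of a slice of $D$, with some rows and columns set to zero. It therefore has max-norm at most $4B^2$. Now (A.2) gives $\|D\|^2\le\bar g+C/n\le C\delta$.

*Other types.* Put $\tau=\delta^{1/8}$. Lemma 1 gives $\tilde u_kv_k+u_k\tilde v_k\le C\tau^2$. So for each $k$, either $\min(u_k,v_k)\le\tau$, or $\tilde u_k,\tilde v_k\le C\tau$.

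Put $\rho=\max\{1,\tau^{-1/(2m+1)}\}$, and choose bases of $U$ and $V$ that are orthonormal for $\langle\cdot,\cdot\rangle$. Call a node bad if the squares of its entries in these bases sum to more than $\rho^2$. At most $2rn/\rho^2$ nodes are bad. At the other nodes, the projections of $\beta_k$ and $\zeta_k$ are at most $c_0\rho$ in absolute value. Let $W$ consist of the elements of $W_0$, restricted to $\Omega_\ell$ and set to zero on candidates that contain a bad node.

By regularity and the Cauchy–Schwarz inequality, every $g\in\mathbb R^n$ satisfies
$$\frac1{|\Omega_\ell|}\sum_{\omega\in\Omega_\ell}\sum_{i\in\omega}|g_i|\le C\|g\|. \tag{A.3}$$
In particular, the fraction of candidates containing a bad node is at most $C/\rho$.

On the remaining candidates, approximate the $k$th component by zero if $\min(u_k,v_k)\le\tau$. Otherwise, approximate it by projecting all of its factors. In both cases the error at $\omega$ is at most $C\rho^m\sum_{i\in\omega}|g_i|$ for some vector with $\|g\|\le C\tau$. It is also at most $C\rho^m$. Multiplying these bounds and using (A.3), we get
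$$\min_{X\in W}\|X-\theta\|^2\le C(\rho^{2m}\tau+1/\rho)\le C\delta^{1/(16m+8)}.$$
Apply Lemma 2, conditionally on the candidate sets and on the indicators of type $(2,2)$. ∎

### A.6 Proof of Theorem 4

We treat the tail side, since the head side is symmetric. For a tensor $X$ on $[n]^4$, let $X_i$ be its slice with first index $i$. Write $\Theta=\Theta^{(2,2)}$ and $\gamma=\gamma_{(2,2)}$.

*Separation.* For a center $\mu$, put $\Theta_\mu=\gamma\sum_k\mu_k\,\beta_k\otimes\zeta_k^{\otimes2}$. Members of its community have $\|\Theta_i-\Theta_\mu\|\le C\varsigma$.

Take communities $\mathcal C,\mathcal C'$ with centers $\mu,\mu'$, and let $g=n1_{\mathcal C}/|\mathcal C|-n1_{\mathcal C'}/|\mathcal C'|$. Then $\|g\|^2\le2/c_2$ and $\langle g,\beta_k\rangle=\mu_k-\mu'_k$. Contracting the remaining tail mode with $g$ gives
$$\|g\|\,\|\Theta_\mu-\Theta_{\mu'}\|\ge\gamma\Big\|\sum_k(\mu_k-\mu_k')^2\zeta_k^{\otimes2}\Big\|\ge\gamma c_2^2,$$
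because the summands have nonnegative inner products. The tensors $\Theta_\mu$ are thus at least $\Delta=\gamma c_2^{5/2}/\sqrt2$ apart.

*Estimating each slice.* We use leave-one-out refinement, as in Gao et al. (2017). Let $\widehat\Theta^{(i)}\in\mathcal K$ be the fit of Section A.5, computed from the candidates that do not contain $i$. On the event of Lemma 3, we have $\|\widehat\Theta^{(i)}-\Theta\|^2\le C\delta$ for all $i$. The proof is unchanged once the entries involving $i$ are set to zero. Averaging over the community of $i$ shows that some node $i'$ has
$$\|\widehat\Theta^{(i)}_{i'}-\Theta_i\|^2\le C(\delta+\varsigma^2). \tag{A.4}$$

Let $\Omega^i$ be the set of candidates whose tail contains $i$. Among the $n$ slices $\widehat\Theta^{(i)}_{i'}$, let $\widetilde\Theta_i$ minimize $Q_{\Omega^i}$.

Condition on all teams and indicators that do not involve $i$. We may assume that at most $CM$ head teams avoid $i$. The $n$ slices are now fixed. For one of them, put $D=\widehat\Theta^{(i)}_{i'}-\Theta_i$ and
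$$G_j=\frac1M\sum_{H\in\mathcal H:\ i,j\notin H}D_{jH}^2\le C,\qquad S=\frac n{M^2}\sum_{\Omega^i}D_\omega^2=\frac nM\sum_{j:\,\{i,j\}\in\mathcal T}G_j .$$
The conditional mean of $S$ is between $c_1$ and $1$ times $n^{-1}\sum_{j\ne i}G_j$.

Let $\eta=(n\log n/M)^{1/2}\le1$. By Bernstein's inequality, outside probability $O(n^{-4})$, the variable $S$ is within $C\eta$ of its conditional mean and $|\Omega^i|\le CM^2/n$. Given also the teams containing $i$, the same inequality gives $nM^{-2}|\sum_{\Omega^i}\xi_\omega D_\omega|\le C\eta$ outside probability $O(n^{-4})$.

Take a union bound over $i$ and $i'$, and apply Lemma 3(i) to each $G_j$. With probability at least $1-C/n$, every slice satisfies the noise bound above and
$$c\|D\|^2-C\eta\le S\le\|D\|^2+C\eta .$$
By (2.1) and (A.4), the selected slice has $\|\widetilde\Theta_i-\Theta_i\|^2\le C(\delta+\varsigma^2+\eta)$.

For suitable constants in the theorem, every $\widetilde\Theta_i$ is therefore within $\Delta/5$ of the tensor $\Theta_\mu$ of its community. Two nodes then share a community exactly when their selected slices are within $\Delta/2$ of each other. ∎

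### A.7 Proof of Theorem 5

Fix a small constant $\eta_0>0$. Constants $C$ in this section do not depend on $\eta_0$. Assume that $n/M\le\eta_0^4$ and $\log n/d\le\eta_0^4$. We work on the event of Lemma 3 and on the event that each node lies in at most $C(M/n+\log n)$ teams. Both have probability tending to one. Each tail team then meets only $o(M)$ head teams.

*Step 1: the row of every tail team.* Put $f_k(T)=\prod_{i\in T}\beta_{ik}$ and $f'_k(H)=\prod_{j\in H}\zeta_{jk}$. The $\mathcal T\times\mathcal H$ matrix of true parameters is $\theta=\gamma_\ell\sum_kf_kf_k'^\top$. For vectors indexed by $\mathcal H$, use the inner product $\langle u,v\rangle_{\mathcal H}=M^{-1}\sum_Hu_Hv_H$, and likewise for $\mathcal T$.

Apply Lemma 3(i) to the entrywise squares of linear combinations of the $\beta_k^{\otimes a}$, and of the $\zeta_k^{\otimes b}$. This shows that the Gram matrices of $(f_k)$ and $(f'_k)$ have eigenvalues in $[c,C]$. Hence $\theta$ has $r$ singular values of order $M$, and its row space is $E=\operatorname{span}(f_k')$.

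For each $T\in\mathcal T$, minimize $Q$ over matrices of max-norm at most $B$, using the candidates outside row $T$. By (2.1) and Lemma 3(ii), the Frobenius error is $o(M)$, since $d\to\infty$. Let $E_T$ be the span of the $r$ leading right singular vectors of this fit. As in Lemma 1, $\|\theta P_{E_T}^\perp\|_F=o(M)$. Every unit vector of $E$ is therefore within $o(1)$ of $E_T$.

Let $\mathcal N_T$ be an $\eta_0$-net of a ball of sufficiently large constant radius in $E_T$. It has at most $(C/\eta_0)^r$ elements. Given the teams, it is independent of the indicators in row $T$. Clip its elements to $[-B,B]$, and let $\widehat\theta_T$ be the one that minimizes $Q$ on row $T$.

By Bernstein's inequality and a union bound, all the noise terms in (2.1) are at most $CM(\log n/d)^{1/2}$ with probability tending to one. Consequently,
$$\|\widehat\theta_T-\theta_T\|_{\mathcal H}\le C\eta_0\qquad\text{for every }T\in\mathcal T. \tag{A.5}$$

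*Step 2: separating the components.* The Gram bound gives vectors $z_k\in E$ with $\|z_k\|_{\mathcal H}\le C$ and $\langle\theta_T,z_k\rangle_{\mathcal H}=f_k(T)$ for all $T$. Fix one of the unclipped nets, and call it $\mathcal N$. For each $k$, some $z\in\mathcal N$ is within $2\eta_0$ of $z_k$. For this $z$, (A.5) shows that the numbers $y_T=\langle\widehat\theta_T,z\rangle_{\mathcal H}$ satisfy
$$|y_T-f_k(T)|\le\eta_1:=C\eta_0\qquad\text{for every }T\in\mathcal T. \tag{A.6}$$

*Step 3: from teams to nodes.* We treat signs and magnitudes separately, as in noiseless rank-one completion (Gomez-Leos and López, 2024). Put $\eta_2=\eta_1/(ac_0^{a-1})$. For every $z\in\mathcal N$, look for $u\in\mathbb R^n$ with $\eta_2\le|u_i|\le c_0$ such that, for all $T\in\mathcal T$,
$$\Big|\prod_{i\in T}|u_i|-|y_T|\Big|\le2\eta_1,\qquad\prod_{i\in T}\operatorname{sign}u_i=\operatorname{sign}y_T\quad\text{if }|y_T|>\eta_1 .$$
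The magnitude constraints form a linear program in the variables $\log|u_i|$. The sign constraints form a linear system over $\mathbb F_2$. Both can be solved in polynomial time.

When (A.6) holds, the constraints are feasible. Take $\beta_k$ and raise any magnitude below $\eta_2$ to $\eta_2$, which changes each product by at most $\eta_1$. Conversely, every solution then has $|\prod_{i\in T}u_i-f_k(T)|\le5\eta_1$ on all of $\mathcal T$.

Keep one solution for each feasible $z$. This gives a list of bounded length that contains such an approximation for every $k$. Build the corresponding list on the head side.

*Step 4: assembling the tensor.* Consider all tensors $\gamma_\ell\sum_{k\le r}\widehat\beta_k^{\otimes a}\otimes\widehat\zeta_k^{\otimes b}$ with factors from the two lists. There are boundedly many. Let $\widehat\Theta$ be the one closest on $\mathcal T\times\mathcal H$ to the matrix with rows $\widehat\theta_T$. By (A.5) and Step 3,
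$$M^{-2}\sum_{\mathcal T\times\mathcal H}(\widehat\Theta-\Theta^\ell)_{TH}^2\le C\eta_0^2 .$$
Every slice of the entrywise square of $\widehat\Theta-\Theta^\ell$ is a sum of at most $4r^2$ rank-one tensors with bounded factors. So (A.2) gives $\|\widehat\Theta-\Theta^\ell\|^2\le C\eta_0^2$. Choose $\eta_0$ small in terms of $\eta$. ∎
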